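\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Facility Location Games with Scaling Effects and Throttling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In facility location games with scaling effects, each of $n$ agents on an interval pays their distance from the facility multiplied by a factor $q(y)$ which depends on the facility's location $y$. The known strategyproof mechanisms have approximation ratios proportional to $r_q=\max q/\min q$. We ask whether this loss can be avoided by a planner who may \emph{throttle} the facility, that is, run it below the effectiveness of its site. For every continuous $q>0$, we give a randomized mechanism which throttles by a factor of at most $4$, is group strategyproof in expectation, and approximates the unthrottled optimum within $8$ for maximum cost and $2n$ for total cost. We then prove two total cost lower bounds for all mechanisms that are strategyproof in expectation, with or without throttling. No guarantee independent of $q$ can be smaller than $(n-1)/7$, and for fixed $r_q$, no guarantee independent of $n$ can be smaller than $r_q$. A throttled median mechanism attains the second bound.
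\end{abstract}

\section{Introduction}
In the facility location problem, a planner asks agents on an interval for their locations and then decides where to build a facility. He, Lam and Li~\cite{HLL24} recently added \emph{scaling effects} to this problem: an agent's cost is their distance from the facility multiplied by a factor $q(y)$, which measures how poorly the facility works at its site $y$. Their leading example is a cell-phone tower, which drops fewer signals on a hill than in a valley.

Scaling effects make truthfulness expensive. The median mechanism can be manipulated. The dictator mechanism cannot, but its approximation ratios are $(n-1)r_q$ for total cost and $2r_q$ for maximum cost, where $r_q=\max q/\min q$~\cite{HLL24}. Neither mechanism looks at $q$, so either may build at a very bad site when a very good one is close by.

The model suggests a further instrument. A site limits how well the facility can work, but nothing forces the planner to reach that limit. A tower can be built shorter or run at lower power, and this multiplies every agent's cost by the same factor. We call this \emph{throttling}. It harms all agents and transfers nothing between them, so a planner who knew their locations would never use it. The question of this paper is whether a planner who does not know their locations can use it to remove the dependence on $r_q$.

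We find that a throttle of at most $4$, together with randomization, is enough. For example, let the agents be at $(0,0,0.6)$ and let $q(y)=1+1998|y-0.5|$. The optimal maximum cost is $0.5$, attained at $y=0.5$, whereas the median mechanism has maximum cost $600$. Our mechanism builds at $0.5$ with probability above $0.99$, and otherwise at one of the extreme agents. It throttles by less than one percent here, and its expected maximum cost is $2.3$.

\paragraph{Contributions}
Throughout, there is one facility on an interval, $q$ is continuous and known to the planner, and strategyproofness is in expectation.
\begin{itemize}
\item We give a randomized, anonymous and group strategyproof mechanism which throttles by a factor of at most $4$. Its approximation ratios are at most $8$ for maximum cost and $2n$ for total cost, for every scaling function.
\item We show that a total cost guarantee which is independent of $q$ must be linear in $n$, even with unlimited throttling and single-peaked preferences. More generally, among guarantees independent of $q$, that of our mechanism is optimal up to an absolute constant for every $L_p$ objective.
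\item For fixed $r_q$ and $n\to\infty$, we show that the best total cost ratio with throttling tends to exactly $r_q$. The lower bound also holds in the original model, where it was known for phantom mechanisms~\cite{HLL24}.
\end{itemize}
Table~\ref{tbl} collects the bounds. We do not settle whether a constant maximum cost ratio is possible without throttling.

\begin{table}
\centering
\def\arraystretch{1.4}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\hline
 & Throttle & Total Cost & Max.\ Cost\\ \hline
Dictator~\cite{HLL24} & none & $(n-1)r_q$ & $2r_q$\\
Flattened median & at most $r_q$ & $r_q$ (Thm.~\ref{thm:tc}) & \\
Three-point mechanism & at most $4$ & $2n$ (Thm.~\ref{thm:tc}) & $8$ (Thm.~\ref{thm:mc})\\ \hline
Lower bound, $r_q\ge 24(n-1)^6$ & any & $(n-1)/7$ (Thm.~\ref{thm:linear}) & \\
Lower bound, $r_q$ fixed, $n\to\infty$ & any & $r_q-o(1)$ (Thm.~\ref{thm:large}) & \\ \hline
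\end{tabular}
\smallskip
\caption{Approximation ratios of strategyproof mechanisms. The upper bounds hold for every $q$. Each lower bound holds for a suitable $q$ and all randomized mechanisms.}
\label{tbl}
\end{table}

\section{Related Work}
Moulin~\cite{Moul80} characterized strategyproof rules for single-peaked preferences, and Procaccia and Tennenholtz~\cite{PrTe13} began the study of their approximation ratios. For maximum cost without scaling, the latter give an optimal lottery over the two extreme agents and their midpoint.

The closest work to ours is that of He, Lam and Li~\cite{HLL24}, who analyze deterministic phantom and dictator mechanisms under scaling. They remark that adding a large constant to $q$ can restore single-peakedness, which may be read as a throttle fixed before the reports are seen. In our main mechanism the throttle depends on the reports. Ma et al.~\cite{MXBK23} study an additive site-dependent fee and obtain constant ratios for one facility by choosing a suitable agent's favourite site. Under multiplicative scaling, an agent's favourite site is always their own location, so this approach does not find the good sites.

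Our mechanism builds on the \textsc{Equal Cost} mechanism of Fotakis and Tzamos~\cite{FoTz16}, which covers the agents by intervals and equalizes their expected costs. We cannot equalize all costs, because a good site may lie between the agents. We equalize the costs of the extreme agents, and use a separate argument for the others. Deterring lies through a rare outcome that depends on the liar's report is an idea used by Nissim et al.~\cite{NST12}.

Destroying value to obtain truthfulness appears in money burning~\cite{HaRo08} and in the partial allocation mechanism for fair division~\cite{CGG13}. There the loss can be chosen for each agent, whereas a throttle is common to all. Gomes et al.~\cite{GKSS26} strengthen the planner in a different way, by enlarging the set of possible facility locations.

\section{Model}
There are $n\ge2$ agents, with private locations $\boldsymbol{x}=(x_1,\dots,x_n)$ in $X:=[0,1]$, and a public continuous \emph{scaling function} $q:X\to\mathbb{R}_{>0}$. We write $r_q:=\max q/\min q$. An \emph{outcome} is a pair $(y,t)$ of a location $y\in X$ and a \emph{throttle} $t\ge1$, and it costs agent $i$
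\[
t\,q(y)\,|x_i-y|.
\]
The \emph{total cost} and \emph{maximum cost} of an outcome are the sum and the maximum of the agents' costs. Their minimum values, $TC^*$ and $MC^*$, are attained with $t=1$.

A \emph{mechanism} maps $q$ and the reported profile to a probability distribution over outcomes. The model of~\cite{HLL24} is the case where it is deterministic and always chooses $t=1$. A mechanism has \emph{approximation ratio} at most $\rho$ for an objective on $q$ if, on every profile, the expected value of the objective is at most $\rho$ times its minimum. For maximum cost, this refers to the expectation of the maximum.

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} if no agent can strictly lower their expected cost by misreporting, whatever the others report. It is \emph{group strategyproof} if no nonempty coalition has a joint misreport which strictly lowers the expected cost of each of its members.
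\end{definition}

\section{Estimating the Optimal Solution}
Our mechanism works with an estimate of the optimum which depends only on the smallest interval containing the agents. For $I=[a,b]\subseteq X$ and $z\in X$, let
\[
\ell(I,z):=\max\{b,z\}-\min\{a,z\}=|I|+\dist(z,I)
\]
be the length of the smallest interval containing $I$ and $z$.

\begin{definition}[Base Point]
Let $\Phi(I):=\min_{z\in X}q(z)\ell(I,z)$. The \emph{base point} $y_I$ is the leftmost point attaining this minimum, and $[u_I,v_I]$ is the smallest interval containing $I$ and $y_I$.
\end{definition}

The base point exists by continuity, and $\Phi(I)=q(y_I)(v_I-u_I)$. If $I$ is a single point $a$, then $u_I=y_I=v_I=a$.

\begin{proposition}\label{prop:opt}
If $I$ is the smallest interval containing the agents, then $TC^*\ge\Phi(I)$ and $MC^*\ge\Phi(I)/2$.
\end{proposition}
\begin{proof}
Let $I=[a,b]$. For a facility at $z$, the costs of the two extreme agents sum to at least $q(z)(|a-z|+|b-z|)\ge q(z)\ell(I,z)\ge\Phi(I)$. \qed
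\end{proof}

The second part of the next lemma is our reason for using the base point in place of an optimal location. It says that enlarging an interval can never move the base point to a new site inside the old interval.

\begin{lemma}\label{lem:base}
Let $|I|>0$.
\begin{enumerate}
\item[(a)] We have $q(y_I)\le q(z)$ for all $z\in[u_I,v_I]$.
\item[(b)] If $I\subseteq I'$ and $y_{I'}\in I$, then $y_I=y_{I'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in[u_I,v_I]$ we have $q(y_I)\ell(I,y_I)\le q(z)\ell(I,z)\le q(z)\ell(I,y_I)$, which gives (a). For (b), every $z\in X$ satisfies
\[
\frac{q(z)\ell(I,z)}{|I|}
=q(z)\Big(1+\frac{\dist(z,I)}{|I|}\Big)
\ge q(z)\Big(1+\frac{\dist(z,I')}{|I'|}\Big)
\ge\frac{\Phi(I')}{|I'|}=q(y_{I'}),
\]
with equality throughout at $z=y_{I'}$. Hence $y_{I'}$ is a minimizer for $I$, and every minimizer for $I$ is also a minimizer for $I'$. The leftmost minimizers therefore coincide. \qed
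\end{proof}

\section{Achieving Strategyproofness}
The simplest use of throttling is to make all sites equally bad. The \emph{flattened median} builds at the left median $y$ of the reports, with throttle $\max q/q(y)\le r_q$. Each agent's cost is then a fixed multiple of their distance from the median, so this mechanism is strategyproof for every $q$. However, it gains nothing from good sites. Our main mechanism does make use of them.

\begin{definition}[Three-Point Mechanism]
Let $I$ be the smallest interval containing the reports, and write $(u,y,v)$ for $(u_I,y_I,v_I)$. If $|I|=0$, build at $y$ with throttle $4$. Otherwise, give the points $(z_1,z_2,z_3):=(u,y,v)$ the weights
\[
m_1:=1+\frac{y-u}{v-u},\qquad m_2:=1,\qquad m_3:=1+\frac{v-y}{v-u}.
\]
Use the throttle $t:=\sum_{j}m_j\,q(y)/q(z_j)$, and build at $z_j$ with probability $m_j\,q(y)/(t\,q(z_j))$.
\end{definition}

The probabilities sum to $1$, and the mechanism is anonymous. The term $j=2$ shows that $t\ge1$. The weights sum to $4$, so Lemma~\ref{lem:base}(a) gives $t\le4$.

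The throttle is chosen so that $q(u)$ and $q(v)$ cancel from all expected costs. If the reports span $I$ and $|I|>0$, an agent whose true location is $x$ has expected cost
\begin{equation}\label{eq:cost}
C_I(x)=q(y)\sum_{j}m_j|x-z_j|.
\end{equation}
If $|I|=0$, this cost is $C_I(x)=4q(y)|x-y|$.

The same lottery can be manipulated if the throttle is omitted. Suppose that $q\ge1$, $q(0)=q(0.6)=1$ and $q(0.5)=10$, and that two agents are at $0$ and $0.5$. Without the throttle, the second agent would lower their expected cost from $5/11$ to $3/10$ by reporting $0.6$.

To describe $C_I$, we define, for $u<v$ and $x,y\in[u,v]$,
\[
H([u,v];x,y):=(v-u)-\frac{(\min\{x,y\}-u)(v-\max\{x,y\})}{v-u}.
\]
This is at most $v-u$, with equality whenever $y\in\{u,v\}$.

\begin{lemma}\label{lem:cost}
Write $(u,y,v)$ for $(u_I,y_I,v_I)$.
\begin{enumerate}
\item[(a)] For all $x\in X$, we have $C_I(x)\ge2q(y)\,|2x-u-v|$.
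\item[(b)] If $|I|>0$ and $x\in[u,v]$, then $C_I(x)=2q(y)\,H([u,v];x,y)$.
\item[(c)] For all $x\in I$, we have $C_I(x)\le2\Phi(I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) are immediate if $|I|=0$, so let $|I|>0$. We have $\sum_j m_j=4$ and $\sum_j m_jz_j=2(u+v)$, so (a) follows from \eqref{eq:cost} and the triangle inequality.

The function $\sum_j m_j|x-z_j|$ equals $2(v-u)$ at $x=u$. On $[u,y]$ it is linear with slope $m_1-m_2-m_3=-2(v-y)/(v-u)$. This proves (b) for $x\le y$, and the case $x\ge y$ is symmetric. Part (c) follows from (b) and $H\le v-u$. \qed
\end{proof}

By (b), an agent near an interior base point pays less than the extreme agents do. We must therefore check that no agent can bring the base point closer, to their own advantage, by exaggerating.

\begin{lemma}\label{lem:mono}
If $x\in I\subseteq I'$, then $C_I(x)\le C_{I'}(x)$.
\end{lemma}
\begin{proof}
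If $|I|=0$ then $C_I(x)=0$, so let $|I|>0$. The function $H$ does not decrease when its interval is enlarged, since
\[
\frac{\partial H}{\partial v}=1-\frac{(x-u)(y-u)}{(v-u)^2}\ge0
\qquad\text{and}\qquad
-\frac{\partial H}{\partial u}=1-\frac{(v-x)(v-y)}{(v-u)^2}\ge0.
\]
Let $y':=y_{I'}$, and let $J$ be the smallest interval containing $I$ and $y'$. As $J\subseteq[u_{I'},v_{I'}]$, Lemma~\ref{lem:cost}(b) gives
\begin{equation}\label{eq:mono}
C_{I'}(x)\ge2q(y')\,H(J;x,y').
\end{equation}

\textbf{Case 1} ($y'\notin I$): Here $y'$ is an endpoint of $J$. The right-hand side of \eqref{eq:mono} equals $2q(y')\ell(I,y')\ge2\Phi(I)$, which is at least $C_I(x)$ by Lemma~\ref{lem:cost}(c).

\textbf{Case 2} ($y'\in I$): By Lemma~\ref{lem:base}(b), we have $y_I=y'$, and so $J=I=[u_I,v_I]$. The right-hand side of \eqref{eq:mono} is then exactly $C_I(x)$. \qed
\end{proof}

\begin{theorem}\label{thm:gsp}
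For every scaling function, the three-point mechanism is group strategyproof.
\end{theorem}
\begin{proof}
Let the true locations span $I=[a,b]$, and suppose that after a coalition misreports, the reports span $I'=[a',b']$. Write $(u',y',v')$ for $(u_{I'},y_{I'},v_{I'})$. We find a member of the coalition who does not gain. By Lemma~\ref{lem:cost}(c), any member whose new cost is at least $2\Phi(I)$ will do.

\textbf{Case 1} ($I\subseteq I'$): By Lemma~\ref{lem:mono}, no agent gains.

\textbf{Case 2} ($b>b'$ and $u'\le a$): An agent located at $b$ has misreported. If $b\ge v'$, then Lemma~\ref{lem:cost}(a) gives
\[
C_{I'}(b)\ge2q(y')(2b-u'-v')\ge2q(y')(b-u').
\]
If $b<v'$, then $v'>b'$, so $y'=v'$ and $|I'|>0$. Lemma~\ref{lem:cost}(b) then gives $C_{I'}(b)=2q(y')(v'-u')$. The interval $[u',\max\{b,v'\}]$ contains both $I$ and $y'$, so in either event $C_{I'}(b)\ge2q(y')\ell(I,y')\ge2\Phi(I)$.

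\textbf{Case 3} ($a<a'$ and $v'\ge b$): This is symmetric to Case 2, which did not use the tie-breaking rule.

\textbf{Case 4} (none of the above): As Case 1 fails, we have $b>b'$ or $a<a'$. As Case 2 fails, $b>b'$ implies $a<u'\le a'$. As Case 3 fails, $a<a'$ implies $b>v'\ge b'$. Hence $a<u'\le v'<b$, and agents located at $a$ and at $b$ have both misreported. By Lemma~\ref{lem:cost}(a), and since $y'\in I$,
\[
C_{I'}(a)+C_{I'}(b)\ge4q(y')(b-a)\ge4\Phi(I).
\]
One of these two agents therefore has cost at least $2\Phi(I)$. \qed
\end{proof}

\section{Approximation Ratio Results}
\subsection{Total Cost}
Each of our two mechanisms removes one factor from the dictator's ratio of $(n-1)r_q$.

\begin{theorem}\label{thm:tc}
For every scaling function, the total cost approximation ratio is at most $2n$ for the three-point mechanism and at most $r_q$ for the flattened median.
\end{theorem}
\begin{proof}
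By Lemma~\ref{lem:cost}(c) and Proposition~\ref{prop:opt}, the three-point mechanism has expected total cost at most $2n\Phi(I)\le2n\,TC^*$. Let $S$ be the smallest possible sum of unscaled distances, which is attained at the median. The flattened median has total cost $S\max q$, whereas $TC^*\ge S\min q$. \qed
\end{proof}

For the lower bounds, we use profiles in which agents $1,\dots,n-1$ report $x$ and agent $n$ reports $z\ne x$. Fix a mechanism, let $(y,t)$ be its random outcome on such a profile, and define
\[
F_{x,z}(s):=\E\big[t\,q(y)\,|s-y|\big],\qquad
\beta(x,z):=\frac{F_{x,z}(x)}{|x-z|},\qquad
\gamma(x,z):=\frac{F_{x,z}(z)}{|x-z|}.
\]
Thus $\beta$ is the cost per unit distance of an agent in the large group, and $\gamma$ is that of the lone agent. The triangle inequality gives
\begin{equation}\label{eq:mass}
\E[t\,q(y)]\le\beta(x,z)+\gamma(x,z).
\end{equation}
An envelope argument in the style of Myerson~\cite{Myer81} shows that each of these quantities controls how fast the other can change. The lemma holds on any compact interval.

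\begin{lemma}\label{lem:env}
Suppose that the mechanism is strategyproof and that $\beta$ and $\gamma$ are bounded. Away from $x=z$, the function $\gamma$ is locally Lipschitz in $z$ for each $x$, and $\beta$ is locally Lipschitz in $x$ for each $z$. Wherever the derivatives exist,
\[
\Big|\frac{\partial\gamma}{\partial z}\Big|\le\frac{\beta}{|x-z|}
\qquad\text{and}\qquad
\Big|\frac{\partial\beta}{\partial x}\Big|\le\frac{\gamma}{|x-z|}.
\]
\end{lemma}
\begin{proof}
Each $F_{x,z}$ is convex, and by \eqref{eq:mass} it is Lipschitz with constant $\beta(x,z)+\gamma(x,z)$. Fix $x$ and let $G(z):=F_{x,z}(z)$. Strategyproofness gives $G(z)=\min_{z'\ne x}F_{x,z'}(z)$, so $G$ is Lipschitz.

Let $z>x$ be an interior point at which $G$ is differentiable. Since $F_{x,z}\ge G$ with equality at $z$, the value $G'(z)$ lies between the left and right derivatives of $F_{x,z}$ at $z$. By convexity, the left derivative is at least $(F_{x,z}(z)-F_{x,z}(x))/(z-x)=\gamma-\beta$. The right derivative is at most $\gamma+\beta$. Therefore
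\[
\Big|\frac{\partial\gamma}{\partial z}\Big|=\frac{|G'(z)-\gamma|}{z-x}\le\frac{\beta}{z-x}.
\]
The case $z<x$ is symmetric.

Agents who share a location cannot gain by a joint misreport: if their reports are changed one at a time, no step lowers their common cost (see also~\cite{LSWZ10}). Hence $F_{x,z}(x)=\min_{x'\ne z}F_{x',z}(x)$, and the same argument applies with the roles of $x$ and $z$ exchanged. \qed
\end{proof}

We first show that the factor $n$ in Theorem~\ref{thm:tc} is necessary.

\begin{theorem}\label{thm:linear}
Let $r\ge24(n-1)^6$ and $q(y)=r/(1+(r-1)y)$, so that $r_q=r$. On this scaling function, every strategyproof mechanism, with any amount of throttling, has a total cost approximation ratio of at least $(n-1)/7$.
\end{theorem}
\begin{proof}
The function $q$ is a decreasing bijection from $X$ to $[1,r]$, and
\begin{equation}\label{eq:flat}
q(y)\,|x-y|=\frac{r}{r-1}\cdot\frac{|q(x)-q(y)|}{q(x)}.
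\end{equation}
We relabel each point by its value under $q$ and drop the common factor $r/(r-1)$. The domain becomes $[1,r]$, and an agent at $x$ pays $t|x-y|/x$. The factor $1/x$ does not affect this agent's incentives, so the relabelled mechanism is strategyproof for the constant scaling function $1$. Define $\beta$ and $\gamma$ with respect to that function. Then $\beta+\gamma\ge1$ by \eqref{eq:mass}.

Let the mechanism have a finite ratio $\rho$, and put $k:=n-1$ and $\varepsilon:=\rho/k$. For $z<x$, its expected total cost is $(x-z)(k\beta/x+\gamma/z)$. Comparing this with a facility at $z$ or at $x$ gives
\begin{equation}\label{eq:ratio}
\max\{k\beta/x,\ \gamma/z\}\le\rho\min\{k/x,\ 1/z\}.
\end{equation}
The same holds for $z>x$. In particular $\beta,\gamma\le\rho$, so Lemma~\ref{lem:env} applies. We also obtain
\[
\beta(3z,z)\le3\varepsilon\qquad\text{and}\qquad\gamma(x,1)\le\rho k/x.
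\]

From now on we consider only pairs with $1\le z$ and $3z\le x\le r$. Let $K\ge0$ be the least number such that $\beta(x,z)\le6\varepsilon+Kz^{-1/3}$ for all of these pairs. It is finite because $\beta\le\rho$ and $z\le r$. Put
\[
A(z):=6\varepsilon+\big(\rho k+\tfrac32K\big)z^{-1/3}.
\]
Integrating the first inequality of Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:gamma}
\gamma(x,z)\le\frac{\rho k}{x}+\int_1^z\frac{6\varepsilon+Ks^{-1/3}}{x-s}\,ds
\le\frac{\rho k+6\varepsilon z+\frac32Kz^{2/3}}{x-z}
\le\frac{zA(z)}{x-z}.
\end{equation}
Integrating the second inequality and using \eqref{eq:gamma} gives
\[
\beta(x,z)\le3\varepsilon+\int_{3z}^{x}\frac{zA(z)}{(s-z)^2}\,ds
\le3\varepsilon+\frac{A(z)}{2}
=6\varepsilon+\big(\tfrac12\rho k+\tfrac34K\big)z^{-1/3}.
\]
By the minimality of $K$, we have $K\le\frac12\rho k+\frac34K$, so $K\le2\rho k$.

Finally, take $x=r$ and $z=r/3\ge8k^6$. Then $A(z)\le6\varepsilon+4\rho k/(2k^2)=8\varepsilon$, and \eqref{eq:gamma} gives $\gamma(x,z)\le4\varepsilon$. Since $\beta(x,z)\le3\varepsilon$, we conclude that $1\le\beta+\gamma\le7\varepsilon$, that is, $\rho\ge k/7$. \qed
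\end{proof}

\begin{remark}
By \eqref{eq:flat}, every agent's preference under this $q$ is single-peaked, although $r_q$ can be arbitrarily large. The condition $|q'|\le q$ of \cite[Theorem~4]{HLL24} is therefore not necessary for single-peakedness. The bound $r_q\le e$ derived from it there applies to functions satisfying that condition. We use neither statement.
\end{remark}

In the opposite regime, where the population is large compared with $r_q$, no mechanism improves on the guarantee of the flattened median by more than a lower-order term.

\begin{theorem}\label{thm:large}
For every $n\ge2$ and $r>1$, there is a piecewise linear scaling function with two pieces and $r_q=r$ on which every strategyproof mechanism, with any amount of throttling, has a total cost approximation ratio of at least
\[
\Big(\frac1r+\frac{3+\ln(rn^2)}{n-1}\Big)^{-1}.
\]
\end{theorem}
\begin{proof}
Let $\delta:=n^{-2}$ and $q(y):=\max\{1,\ r-(r-1)y/\delta\}$. Let the mechanism have a finite ratio $\rho$, and put $\lambda:=\rho r/(n-1)$. Comparing with a facility at the large group gives $(n-1)\beta+\gamma\le\rho r$. Hence Lemma~\ref{lem:env} applies, and $\beta\le\lambda$. We keep the large group at $0$ and move the lone agent.

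When the lone agent is at $z_0:=\delta/r$, we have $\E[y]\le F_{0,z_0}(0)\le\lambda z_0$. Since $t\,q(y)\ge r-ry/\delta$, it follows that $\E[t\,q(y)]\ge r-\lambda$. By \eqref{eq:mass}, we get $\gamma(0,z_0)\ge r-2\lambda$.

When the lone agent is at $1$, a facility at $\delta$ has total cost at most $1+n\delta$. Therefore $\gamma(0,1)\le\rho(1+1/n)\le\rho+\lambda$.

By Lemma~\ref{lem:env}, we have $\gamma(0,z_0)-\gamma(0,1)\le\int_{z_0}^1\lambda\,dz/z=\lambda\ln(rn^2)$. Combining the three estimates gives $r\le\rho+\lambda(3+\ln(rn^2))$, and dividing by $\rho r$ proves the claim. \qed
\end{proof}

Together with Theorem~\ref{thm:tc}, this determines the optimal ratio for large populations.

\begin{corollary}
Fix $r>1$ and allow throttling by a factor of $r$ or more. As $n\to\infty$, the best total cost approximation ratio which a strategyproof mechanism can guarantee over all scaling functions with $r_q\le r$ tends to $r$.
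\end{corollary}

Both lower bounds also apply to mechanisms which never throttle. Among these, choosing a uniformly random dictator is strategyproof, and its total cost ratio is at most $2r_q$ by the triangle inequality. For large populations, Theorem~\ref{thm:large} thus determines the best randomized ratio in the original model up to a factor of $2$.

\subsection{Maximum Cost}
For maximum cost, the guarantee depends on neither the scaling function nor the number of agents.

\begin{theorem}\label{thm:mc}
For every scaling function, the three-point mechanism has a maximum cost approximation ratio of at most $8$.
\end{theorem}
\begin{proof}
If $|I|=0$, all costs are zero. Otherwise, the agents and the points $z_j$ all lie in $[u_I,v_I]$, so the expected maximum cost is
\[
q(y_I)\sum_j m_j\max_i|x_i-z_j|\le4q(y_I)(v_I-u_I)=4\Phi(I).
\]
By Proposition~\ref{prop:opt}, this is at most $8\,MC^*$. \qed
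\end{proof}

The same mechanism is within a constant factor of the best guarantee for every $L_p$ objective between total and maximum cost.

\begin{corollary}
Let $1\le p<\infty$, and let the objective be the $L_p$ norm of the agents' costs. The three-point mechanism has an approximation ratio of at most $8n^{1/p}$ on every scaling function. On the scaling function of Theorem~\ref{thm:linear}, every strategyproof mechanism, with any amount of throttling, has a ratio of at least $(n-1)^{1/p}/7$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:mc}, as $\|c\|_\infty\le\|c\|_p\le n^{1/p}\|c\|_\infty$ for every cost vector $c$. For the lower bound, put $k:=(n-1)^{1/p}$. On the profiles in the proof of Theorem~\ref{thm:linear}, the objective is at least the lone agent's cost, and at least $k$ times the cost of an agent in the large group. Its values at $z$ and at $x$ are $k|x-z|/x$ and $|x-z|/z$. Hence \eqref{eq:ratio} holds with this $k$, and the rest of that proof is unchanged. \qed
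\end{proof}

\section{Discussion}
We have shown that a planner who can randomize, and can make the facility at most four times less effective, has guarantees which do not depend on the scaling function. For total cost and the other $L_p$ objectives, their dependence on $n$ is optimal. These guarantees hold in expectation, and the mechanism may occasionally build at a poor site.

The main open question is whether both instruments are needed. We do not know whether a constant maximum cost ratio is attainable by a randomized mechanism which never throttles, or by a deterministic mechanism which does. We also do not claim that the constants $4$ and $8$ are optimal. For total cost, Theorems~\ref{thm:linear} and~\ref{thm:large} leave a logarithmic gap when $r_q$ lies roughly between $n/\log n$ and $n^6$. Finally, Lemma~\ref{lem:mono} relies on the order of the line, so networks and higher dimensions will require a different argument.

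\end{document}
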